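# Exact convergence rates of stochastic first order methods with a limited number of stepsize schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often the stepsizes of the stochastic proximal gradient and proximal point methods must be chosen anew from the data. A method with $r$ schedules fixes its stepsizes, restarts and averaging weights in advance, and may revise this plan $r-1$ times. For convex composite problems with sharp minima and condition number $\kappa$, we show that the best worst-case expected error after $T$ samples scales as $(\Theta(r\kappa^2/T))^r$. Each schedule is therefore worth exactly one power of $1/T$. No predetermined schedule beats $1/T$, and the optimal linear rate requires, and is attained with, order $T/\kappa^2$ revisions. For almost surely bounded gradients the best rate is $\exp(-\Theta(\sqrt{rT}/\kappa))$. Under functional growth of order $\nu\in(1,2)$ the best exponent of $1/T$ is $\min\{r,\nu/(2\nu-2)\}$. The upper bounds are dimension free and allow non-unique solutions.

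## 1 Introduction

Stochastic first order methods are usually run with a stepsize schedule chosen in advance. From time to time the user inspects the run and changes the plan. For deterministic problems with sharp minima such inspections are unnecessary, since geometrically decreasing stepsizes already converge linearly [8, 16].

Necoara [11] gives a common analysis of the stochastic proximal gradient (SPG) and stochastic proximal point (SPP) methods. His Section 3 restarts them with predetermined, halving stepsizes. It states that the expected error then decreases linearly on sharp problems, assuming only a second moment bound on the gradients. This statement is false (Section 2.3), and it leads to the question of this paper: *what rate is possible if the schedule may be revised only a given number of times?*

We answer with matching upper and lower bounds. Let $\mu$ be the growth constant, $\mathcal B^2$ the second moment bound, $R$ the initial distance, and $\kappa=\mathcal B/\mu$ in the sharp case. With $r$ schedules and $T$ samples, the best worst-case guarantees are as follows.

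| Problem class | Best guarantee |
|---|---|
| Sharp, finite second moment | expected gap $\mu R\,(\Theta(r\kappa^2/T))^r$ |
| Sharp, bounded gradients | expected distance $R\exp(-\Theta(\sqrt{rT}/\kappa))$ |
| Growth of order $\nu\in(1,2)$, fixed $r$ | expected gap $T^{-\min\{r,\,\nu/(2\nu-2)\}}$, up to logarithms |

The first two rows hold with absolute constants whenever $\kappa\ge3$ and $T\ge Cr\kappa^2$.

More specifically, the closest results are those of Xu, Lin and Yang [15] and of Davis, Drusvyatskiy and Charisopoulos [4]. On sharp problems they reach accuracy $\epsilon$ with probability $1-\delta$ from about $\kappa^2\log(1/\epsilon)\log(1/\delta)$ samples. In expectation, [15] obtains $\kappa^2\log^2(1/\epsilon)$ for bounded gradients, and withdraws an earlier expectation bound. We show that this squared logarithm is unavoidable with one schedule and determine how it disappears as $r$ grows. The recent restart analysis of [6] is confined to exponents for which Jensen's inequality applies, and its rates stop at $1/T$. Our lower bound shows that predetermined schedules really do stop there.

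Reducing the stepsize after a stationarity test goes back to Kesten [9]; see [3], and [12] for a test based on distance travelled. In one dimension, noisy bisection converges linearly in expectation [1, 14], and recovery from wrong decisions by backtracking appears in [7]. These works do not limit the number of decisions. Batched optimization [5] limits how often the *query points* depend on the data, whereas here they may change at every iteration.

*Content*: The rest of this section gives the model, the assumptions and three lemmas. Section 2 proves the lower bounds. Section 3 presents one algorithm that matches all of them.

### 1.1 Problem formulation

We consider
$$F^*=\min_{x\in\mathbb R^m}F(x),\qquad F(x)=\mathbf E[F(x,\xi)],\qquad F(x,\xi)=f(x,\xi)+g(x,\xi),$$
where $f(\cdot,\xi)$ and $g(\cdot,\xi)$ are finite convex functions. We write $\nabla f,\nabla g$ for measurable choices of subgradients, and $\nabla F(x,\xi)$ for their sum. The optimal set $X^*$ is nonempty, $\bar x$ is the projection of $x$ onto it, and $d(x)=\|x-\bar x\|$. Given i.i.d. samples $\xi_t$, the two methods are
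$$\text{SPG:}\quad x_{t+1}=\operatorname{prox}_{\gamma_tg(\cdot,\xi_t)}\big(x_t-\gamma_t\nabla f(x_t,\xi_t)\big),$$
$$\text{SPP:}\quad x_{t+1}=\operatorname{prox}_{\gamma_tg(\cdot,\xi_t)}\big(\operatorname{prox}_{\gamma_tf(\cdot,\xi_t)}(x_t)\big).$$

**Definition 1.1.** A *method with $r$ schedules and $T$ samples* starts at $z_0$ and runs $r$ stages. At the start of stage $j$ it chooses a length $T_j$ and real weights $h_1,\dots,h_{T_j}$, using the whole past and possibly independent randomness. It then draws fresh samples and sets
$$z_j=z_{j-1}-\sum_{s=1}^{T_j}h_s\mathcal G_s,\qquad \mathcal G_s\in\partial f(y_s,\xi_s)+\partial g(y_s',\xi_s).$$
The points $y_s,y_s'$ and the vector $\mathcal G_s$ may depend on everything up to and including $\xi_s$. We require $\sum_jT_j\le T$, and the output is $z_r$.

One stage can contain any run of SPG or SPP with predetermined stepsizes, restarts, averaging or momentum. In particular, the restarted scheme of [11] has $r=1$. Projections onto auxiliary balls and selection of the best among several runs are not covered.

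### 1.2 Main assumptions

We use the conditions of [11, Section 3] in a slightly weaker form.

**Assumption 1.2.** For all $x$, we have $\mathbf E\big[\|\nabla F(x,\xi)\|^2+\|\nabla g(x,\xi)\|^2\big]\le\mathcal B^2$.

We speak of *bounded gradients* if this holds for every $\xi$ without the expectation.

**Assumption 1.3.** For some $\mu,R>0$ and $\nu\in[1,2)$, we have $d(z_0)\le R$, and $F(x)-F^*\ge\mu\,d(x)^\nu$ whenever $d(x)\le R$.

By convexity, Assumption 1.3 gives for all $x$
$$F(x)-F^*\ge d(x)\,\sigma(d(x)),\qquad \sigma(s)=\mu\min\{s,R\}^{\nu-1}.\tag{1}$$
In the sharp case $\nu=1$ we have $\sigma\equiv\mu$. Since $F$ is $\mathcal B$-Lipschitz, $\sigma\le\mathcal B$ unless $F$ is constant, a case we exclude. Below, $c$ and $C$ are positive absolute constants, and $\mathbf E[X;A]=\mathbf E[X\mathbf 1_A]$.

### 1.3 Preliminaries

The first lemma is the descent inequality of [11] with an arbitrary comparison point.

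**Lemma 1.4.** For SPG and SPP and every $y$,
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\gamma_t\big(F(x_t,\xi_t)-F(y,\xi_t)\big)+\gamma_t^2\big(\|\nabla F(x_t,\xi_t)\|^2+\|\nabla g(x_t,\xi_t)\|^2\big).$$

*Proof.* For SPP, let $x'$ be the intermediate point. Strong convexity of the two proximal subproblems gives
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-\|x'-x_t\|^2-\|x_{t+1}-x'\|^2+2\gamma_t\big(F(y,\xi_t)-f(x',\xi_t)-g(x_{t+1},\xi_t)\big).$$
By convexity,
$$f(x',\xi_t)+g(x_{t+1},\xi_t)\ge F(x_t,\xi_t)+\langle\nabla F(x_t,\xi_t),x'-x_t\rangle+\langle\nabla g(x_t,\xi_t),x_{t+1}-x'\rangle .$$
Completing both squares proves the claim. For SPG, apply the same argument to the linearization of $f(\cdot,\xi_t)$ at $x_t$, which lies below $f(\cdot,\xi_t)$. ∎

For a constant stepsize $\gamma$, take $y=\bar x_t$ and sum. The average $\hat x$ of $x_K,\dots,x_{2K-1}$ then satisfies
$$\mathbf E[F(\hat x)]-F^*\le\frac{\mathbf E[d(x_K)^2]}{2\gamma K}+\frac{\gamma\mathcal B^2}{2}.\tag{2}$$

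The next lemma separates the drift toward $X^*$ from the noise. Non-optimal comparison points are also used in [15, 17], and varying exponential weights in [10].

**Lemma 1.5.** Run $n$ iterations from a fixed $x_0$ with fixed stepsizes, and let $v=\mathcal B^2\sum_{t<n}\gamma_t^2$.

(a) The variable $W=(\max_{t\le n}\|x_t-x_0\|-2d(x_0))_+$ satisfies $\mathbf P(W>s)\le v/s^2$. Moreover, $\mathbf E[W;A]\le2\sqrt{v\,\mathbf P(A)}$ for every event $A$.

(b) Let $s_t\ge0$ be numbers with $s_0\ge d(x_0)$ and $s_t\le s_{t+1}+\gamma_t\sigma(s_{t+1})$. Then $Z=(d(x_n)-s_n)_+$ satisfies $\mathbf E[Z^2]\le v$.

(c) If in (b) the gradients are bounded and the stepsize is constant, then $\mathbf E[\exp(Z^2/(8v))]\le2$.

*Proof.* Write $\mathbf E_t$ for expectation given the past.

(a) Let $y$ be the projection of $x_t$ onto the ball with center $\bar x_0$ and radius $d(x_0)$, and let $e_t=\|x_t-y\|$. Since $y\in[\bar x_0,x_t]$, we have $F(y)\le F(x_t)$. Lemma 1.4 gives $\mathbf E_t[e_{t+1}^2]\le e_t^2+\gamma_t^2\mathcal B^2$. Thus $e_t^2+\mathcal B^2\sum_{k=t}^{n-1}\gamma_k^2$ is a nonnegative supermartingale starting at $v$. As $W\le\max_te_t$, the maximal inequality gives the tail bound. Finally, $\mathbf E[W;A]\le\int_0^\infty\min\{\mathbf P(A),v/s^2\}\,ds=2\sqrt{v\,\mathbf P(A)}$.

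(b) Put $e_t=(d(x_t)-s_t)_+$, $w=(d(x_t)-s_{t+1})_+$ and $\delta=\gamma_t\sigma(s_{t+1})$, so that $w\le e_t+\delta$. Let $y\in[\bar x_t,x_t]$ be at distance $w$ from $x_t$. Then $e_{t+1}\le\|x_{t+1}-y\|$. Convexity and (1) give $F(x_t)-F(y)\ge w\sigma(s_{t+1})$. Hence
$$\mathbf E_t[e_{t+1}^2]\le w^2-2\delta w+\gamma_t^2\mathcal B^2\le(w-\delta)_+^2+\gamma_t^2\mathcal B^2\le e_t^2+\gamma_t^2\mathcal B^2 .$$
Sum this, using $e_0=0$.

(c) Let $a=\gamma^2\mathcal B^2$. Now $|F(x_t,\xi_t)-F(y,\xi_t)|\le\mathcal Bw$ and $w^2\le2(e_t^2+a)$. Lemma 1.4 and Hoeffding's lemma give, for $\lambda>0$,
$$\mathbf E_t[\exp(\lambda e_{t+1}^2)]\le\exp\big((\lambda+4a\lambda^2)(e_t^2+a)\big).$$
The numbers $\lambda_t=1/(4a(n+t))$ satisfy $\lambda_{t+1}+4a\lambda_{t+1}^2\le\lambda_t$ and $\lambda_n=1/(8v)$. Therefore $\mathbf E[\exp(\lambda_ne_n^2)]\le\exp(a\sum_{t<n}\lambda_t)\le e^{1/4}$. ∎

**Lemma 1.6.** Let $\psi:\mathbb R\to[0,\infty)$ be convex.

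(a) If $\psi$ is even and $X$ is symmetric, then $\mathbf E[\psi(z-X)]\ge\mathbf E[\psi(X)]$ for all $z$.

(b) Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with average $\bar\zeta_n$, and let $w_s\ge0$ have sum $S$. Then $\mathbf E[\psi(\sum_sw_s\zeta_s)]\ge\mathbf E[\psi(S\bar\zeta_n)]$.

*Proof.* In (a), the left side equals $\frac12\mathbf E[\psi(X-z)+\psi(X+z)]$. In (b), it equals its own average over the cyclic shifts of the weights. Apply convexity in both cases. ∎

## 2 Lower bounds for methods with $r$ schedules

In this section $m=1$ and $g=0$. In the two theorems $F(x)=\mu|x|$ and $z_0=R$.

### 2.1 Gradients with finite second moment

A schedule fixes how far the drift can move the output. A single large sample can move it farther, and the schedule cannot react. The same effect limits the empirical mean under heavy tails [2].

**Theorem 2.1** (One power of $1/T$ per schedule). *Let $\kappa^2\ge2$ and $T\ge r\kappa^2$. There is a problem satisfying Assumptions 1.2 and 1.3 with $\nu=1$ on which every method with $r$ schedules and $T$ samples has*
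$$\mathbf E[F(z_r)]-F^*\ge\mu R\Big(\frac{r\kappa^2}{28\,T}\Big)^r .$$

*Proof.* Let $K=T/r$ and $p=\kappa^2/(4K^2)\le1/(4K)$. With probability $1-p$ let $\xi=0$, and otherwise let $\xi$ have density $e^{-|t|/K}/(2K)$. Put $f(x,\xi)=\mu(|x|+\xi x)$. The second moment of its subgradients is at most $\mu^2(1+\kappa^2/2)\le\mathcal B^2$.

Condition on the start of a stage, with initial point $z$, length $n\ge1$ and weights $h_s$. Let $S=\mu\sum|h_s|$ and $X=\mu\sum h_s\xi_s$. Wherever the subgradients are taken, $|\mathcal G_s-\mu\xi_s|\le\mu$. So the end point satisfies $|z_+|\ge(|z-X|-S)_+$. Jensen's inequality and Lemma 1.6 give
$$\mathbf E|z_+|\ge\max\{|z|-S,\;S\phi_n\}\ge\tfrac12|z|\min\{1,\phi_n\},\qquad \phi_n=\mathbf E(|\bar\xi_n|-1)_+ .$$

Some sample is nonzero with probability at least $1-e^{-np}\ge npe^{-np}$. Condition on the first such sample and apply Jensen's inequality to the later ones. This yields
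$$\phi_n\ge\frac1n\cdot npe^{-np}\cdot Ke^{-n/K}\ge\frac{\kappa^2}{4K}e^{-5n/(4K)}.$$
The last quantity is at most one, so $e^{5n/(4K)}\mathbf E|z_+|\ge\kappa^2|z|/(8K)$. This also holds for $n=0$.

Consequently each stage multiplies the expectation of $|z_j|\exp\big(\frac5{4K}\sum_{i\le j}T_i\big)$ by at least $\kappa^2/(8K)$. Since $\sum_iT_i\le rK$ and $8e^{5/4}<28$, the claim follows. ∎

### 2.2 Bounded gradients

Without heavy tails the obstruction is weaker, but it remains. The remaining total weight of a schedule must halve during some short interval, and a moderate bias of the noise there cannot be undone.

**Theorem 2.2** (Lower bound for bounded gradients). *Let $\kappa\ge3$. There is a problem with bounded gradients satisfying Assumptions 1.2 and 1.3 with $\nu=1$ on which, for all $T\ge r\kappa^2$, every method with $r$ schedules and $T$ samples has*
$$\mathbf E[d(z_r)]\ge R\exp\big(-76\sqrt{rT}/\kappa\big).$$

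*Proof.* Let $\xi=0$ with probability $1/\kappa$, and otherwise let $\xi$ be a uniform sign. Put $f(x,0)=\mathcal B|x|$ and $f(x,\pm1)=\pm\mathcal Bx$. We claim that a stage of length $n$ started at $z$ satisfies
$$\mathbf E|z_+|\ge|z|\exp(-19\sqrt n/\kappa-57).\tag{3}$$
Let $w_s=\mathcal B|h_s|$ and $S_t=\sum_{s\ge t}w_s$. If $S_1\le\kappa|z|/2$, then $\mathbf E|z_+|\ge|z|-S_1/\kappa\ge|z|/2$.

Otherwise put $k=\lceil\sqrt n/\kappa\rceil$ and $N=\lceil\kappa\sqrt n+2\kappa^2\rceil$. Split the stage into at most $k$ consecutive intervals of length at most $N$. Take the first interval whose total weight $S$ is at least $S_t/2$, where $t$ is its first index. Each earlier interval removes less than half of the remaining weight, so
$$S\ge2^{-k}S_1\ge2^{-k-1}\kappa|z|.$$

The point $o=z-\sum_{s<t}h_s\mathcal G_s$ is independent of $(\xi_s)_{s\ge t}$, and
$$|z_+|\ge\Big(\Big|o-\mathcal B\sum_{s\ge t}h_s\xi_s\Big|-\sum_{s\ge t}w_s\mathbf 1_{\xi_s=0}\Big)_+ .$$
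Apply Lemma 1.6(a), conditionally on $o$ and on the positions of the zeros. With the signs $\zeta_s=\xi_s-\mathbf 1_{\xi_s=0}$, which have mean $-1/\kappa$, we get
$$\mathbf E|z_+|\ge\mathbf E\Big(\sum_{s\ge t}w_s\zeta_s\Big)_+\ge S\,\mathbf E(\bar\zeta_N-1/\kappa)_+ .$$
For the second inequality, use Jensen's inequality on the terms after the interval, whose total weight is at most $S$. Then pad the interval with zero weights and use Lemma 1.6(b).

Let $A=\{\bar\zeta_N\ge2/\kappa\}$, and let $\mathbf Q$ be the law of $N$ independent signs with mean $3/\kappa$. Chebyshev's inequality gives $\mathbf Q(A)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbf P(A)\,\mathbf E\big[(d\mathbf Q/d\mathbf P)^2\big]=\mathbf P(A)\Big(1+\frac{16}{\kappa^2-1}\Big)^N\le\mathbf P(A)\,e^{18N/\kappa^2}.$$
Thus $\mathbf E|z_+|\ge2^{-k-3}e^{-18N/\kappa^2}|z|$. Since $N\le\kappa\sqrt n+3\kappa^2$, this proves (3).

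Iterate (3) as in Theorem 2.1, using $\sum_j\sqrt{T_j}\le\sqrt{rT}$ and $r\le\sqrt{rT}/\kappa$. ∎

In this example all explicit subgradients can be taken equal to $\pm\mathcal B$. Clipping or normalizing them only changes the weights, so Theorem 2.2 also covers those variants of SPG.

### 2.3 Restarting revisited

With $r=1$, Theorem 2.1 excludes the rate stated in [11, Section 3] for every choice of restart parameters. With the parameters given there, the expected gap need not even tend to zero.

**Example 1.** Let $f(x,\xi)=|x|+\xi x$ with $\xi$ a uniform sign, and start at $1$. The stepsizes and epoch lengths of [11] satisfy $\sum_t\gamma_tK_t<\infty$. Choose $t_0$ with $\sum_{t>t_0}\gamma_tK_t\le1/4$. With positive probability all samples in the first $t_0$ epochs equal $-1$, and the iterate does not move. It then stays at least $1/2$ forever.

The proof in [11] uses a bound on the expected gap as a bound on the random distance. The same example, projected onto $[-1,1]$, applies for every $\nu<2$.

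**Remark 2.3.** Unlimited revisions cannot overcome the standard two-point bound (compare [13]). Let $f(x,\xi)=\mathcal B|x-\xi|$ with $\xi\in\{-s,s\}$, and consider the two laws with $\mathbf E\xi=\pm\eta s$. At every point the two gaps sum to at least $2\mathcal B\eta s$. The Hellinger affinity of the laws is $\sqrt{1-\eta^2}$. By Le Cam's inequality, every estimator based on $T$ samples has, for one of the laws, an expected gap of at least
$$\tfrac12\mathcal B\eta s\,(1-\eta^2)^T.\tag{4}$$
With $\eta=1/\kappa$ and $s=R$, this shows that $\exp(-\Theta(T/\kappa^2))$ is the best conceivable rate on sharp problems with $\kappa\ge3$.

## 3 Stochastic first order methods with revised schedules

Each stage of our method runs a predetermined step decay, scaled by an estimate $\ell$ of the distance to $X^*$. At the end of the stage, the trajectory is inspected once to produce a new estimate.

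The parameters are integers $I\ge1$, $N\ge64$ and $n_0,\dots,n_I$, a floor $\rho\ge0$, and a factor $U\in[2,M]$, where $M=4^I$.

**Algorithm 3.1** (One stage). The input is a point $z$ and a positive number $\ell\ge\rho$.

1. For $i=0,\dots,I$, set $\ell_i=\max\{4^{-i}\ell,\rho\}$, $u_i=64\ell_i/N$ and $\sigma_i=\sigma(u_i/16)$.
2. Starting at $z$, run SPG or SPP through the consecutive epochs $i=0,\dots,I$. Epoch $i$ consists of $N$ blocks of $n_i$ iterations with stepsize $u_i/(n_i\sigma_i)$. Let $y_i$ be its first point, and let $z_+$ be the last point of the stage.
3. Call a block of epoch $i$ *short* if its endpoints are at distance at most $u_i/2$. Call the epoch *calm* if at least half of its blocks are short.
4. Let $D_i$ be the largest distance from $y_i$ to a later iterate of the stage, and let $\Lambda_i=\ell_i+2D_i$. With $\min\emptyset=\infty$, return $z_+$ and
$$\ell_+=\max\Big\{\Lambda_0/M,\ \min\big\{U\Lambda_0,\ \min_{i\text{ calm}}\Lambda_i\big\}\Big\}.$$

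Far from $X^*$, the drift moves the iterate by about $u_i$ or more in each block. A calm epoch is thus evidence that the run came within $\ell_i$ of $X^*$, in which case $d(z_+)\le\Lambda_i$. If no epoch is calm, the estimate grows.

### 3.1 Analysis of one stage

Throughout we assume that
$$\beta_i:=\frac{1280^2\,\mathcal B^2}{n_i\sigma_i^2}\le1 .$$
We have not optimized the constants.

**Lemma 3.2.** The following hold conditionally on the start of epoch $i$.

(a) There is an event $G_i$ with $\mathbf P(G_i^c)\le\beta_i/N$ on which the following is true. If $d(y_i)\le\ell_i$, then the epoch is calm and ends within $\ell_i/4$ of $X^*$.

(b) There is an absolute constant $\beta_*\in(0,1]$ such that $\mathbf P(G_i^c)\le e^{-N}$ if the gradients are bounded and $\beta_i\le\beta_*$.

(c) The probability that the epoch is calm while all its iterates satisfy $d>\ell_i$ is at most $2^{-8N}$.

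*Proof.* Drop the index $i$, and let $d_b$ be the distance to $X^*$ at the start of block $b$. For one block, the quantity $v$ of Lemma 1.5 is $\beta(u/1280)^2$. Let $W_b$ and $Z_b$ be the variables of that lemma, with $s_t=\max\{d_b-tu/n,\,u/16\}$. Then
$$d_{b+1}\le\max\{d_b-u,\,u/16\}+Z_b.\tag{5}$$

(a) Put $Y_b=16Z_b/u+\mathbf 1_{W_b>u/4}$ and $G=\{\sum_bY_b\le N/32\}$. Given the past, $Y_b$ has $L^2$ norm at most $20\sqrt v/u=\sqrt\beta/64$. The conditional means therefore sum to at most $N/64$. Chebyshev's inequality for the centered sum gives $\mathbf P(G^c)\le\beta/N$.

Suppose that $G$ holds and $d_1\le\ell=Nu/64$. By (5), the numbers $a_b=(d_b-u/16)_+$ satisfy $a_{b+1}\le(a_b-u)_++Z_b$. Hence
$$\sum_{b\le N}\min\{a_b,u\}\le\ell+\sum_bZ_b,\qquad a_{N+1}\le(a_1-Nu)_++\sum_bZ_b\le\ell/8 .$$
The second inequality and $u\le\ell$ give $d_{N+1}\le\ell/4$.

A block with $a_b\le u/16$ and $W_b\le u/4$ moves by at most $2d_b+W_b\le u/2$, so it is short. By the first inequality, the number of other blocks is at most $16\ell/u+\sum_bY_b<N/2$.

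(b) We have $2048Z_b/u\le Z_b^2/(8v)+C\beta$ and $\mathbf P(W_b>u/4)\le\beta$. By Lemma 1.5(c) and the Cauchy–Schwarz inequality, the conditional expectation of $e^{64Y_b}$ is at most $\big(2e^{C\beta}(1+e^{128}\beta)\big)^{1/2}$. For small $\beta$ this is at most $e$. Markov's inequality then gives $\mathbf P(G^c)\le e^Ne^{-2N}$.

(c) If $d_b>\ell\ge u$ and block $b$ is short, then (5) forces $Z_b\ge7u/16$. This has conditional probability at most $560^{-2}\le2^{-18}$. A union bound over the sets of at least $N/2$ blocks gives $2^N2^{-9N}$. ∎

For the whole stage, define
$$\theta=\max\{1,d(z)/\ell\},\qquad H=\theta\ell+2D_0,\qquad v_i=\frac1N\sum_{k=i}^I\beta_k\ell_k^2 .$$
Thus $\theta=1$ means that the input estimate is valid. Since $d(z_+)\le d(z)+D_0$, we always have
$$\Lambda_0/M\le\ell_+\le U\Lambda_0\le UH,\qquad d(z_+)\le\min\{H,\theta\Lambda_0\}.\tag{6}$$

**Lemma 3.3.** Suppose that $v_0\le\ell^2$.

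(a) For every event $A$, we have $\mathbf E[H;A]\le9\theta\ell\sqrt{\mathbf P(A)}$.

(b) Outside an event $\mathcal E$ of probability at most $(I+1)2^{-8N}$, we have $\ell_+\ge\min\{d(z_+),U\Lambda_0\}$. In particular, if $\theta=1$ then $\ell_+\ge d(z_+)$ outside $\mathcal E$.

(c) Let $\theta=1$ and $0<q\le1$, and let $\pi_i\ge\max\{v_i/\ell_i^2,\ \beta_{i+1}/N\}$ for $i<I$. Then
$$\mathbf E[\ell_+^q]\le9\Big((\ell/M)^q+\ell_I^q+U\pi_0\ell^q+\sum_{i<I}\pi_i\ell_i^q\Big).$$

(d) If $\theta=1$, the gradients are bounded and all $\beta_i\le\beta_*$, then
$$\mathbf E[\ell_+]\le9\Big(\ell/M+\ell_I+U\ell\sqrt{(I+1)e^{-N}}\Big).$$

*Proof.* Let $W^{(i)}=(D_i-2d(y_i))_+$. Lemma 1.5(a), applied from $y_i$ to the end of the stage, gives $\mathbf E[W^{(i)};A]\le2\sqrt{v_i\mathbf P(A)}$. Part (a) follows from $H\le5\theta\ell+2W^{(0)}$.

For (b), let $\mathcal E$ be the union of the events in Lemma 3.2(c). Outside $\mathcal E$, each calm epoch $i$ contains an iterate with $d\le\ell_i$. That iterate is within $2D_i$ of $z_+$, so $\Lambda_i\ge d(z_+)$.

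For (c), let $J$ be the first index for which $G_J$ fails, with $J=I+1$ if there is none. By induction, every epoch $i<J$ has $d(y_i)\le\ell_i$ and is calm. Put $L_i=5\ell_i+2W^{(i)}$. Then
$$\ell_+\le L_0/M+\begin{cases}UL_0,&J=0,\\ L_{J-1},&J\ge1.\end{cases}$$
If $\mathbf P(A)\le\pi$ and $v_i\le\pi\ell_i^2$, then $\mathbf E[L_i^q;A]\le\ell_i^{q-1}\mathbf E[L_i;A]\le9\pi\ell_i^q$. We use this bound as follows:

- with $\pi=1$ for the term $L_0/M$ and for $\{J=I+1\}$;
- with $\pi=\pi_i$ for $\{J=i+1\}$, $i<I$;
- with $\pi=\pi_0$ for $\{J=0\}$, whose probability is at most $\beta_0/N\le v_0/\ell^2$.

Subadditivity of $t\mapsto t^q$ now gives (c).

For (d), treat $\{J=I+1\}$ in the same way. On $\{J\le I\}$, use $\ell_+\le UH$, part (a) and Lemma 3.2(b). ∎

### 3.2 Convergence rates for sharp minima

**Theorem 3.4** (Matching rates for sharp minima). *Let Assumptions 1.2 and 1.3 hold with $\nu=1$, and let $T\ge Cr\kappa^2$.*

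*(i) Both SPG and SPP can be run with $r$ schedules and $T$ samples so that*
$$\mathbf E[F(z_r)]-F^*\le\mu R\Big(\frac{Cr\kappa^2}{T}\Big)^r .$$

*(ii) If the gradients are bounded, they can be run with $r$ schedules and $T$ samples so that*
$$\mathbf E[d(z_r)]\le R\exp\big(-c\sqrt{rT}/\kappa\big).$$

*Proof.* We iterate Algorithm 3.1 from $(z_0,R)$ with $\rho=0$, so that $v_0\le\ell^2$ and $\ell_I=\ell/M$.

*Parameters.* For (i), let $n_*=\lceil1280^2\kappa^2\rceil$ and take
$$I\ge6,\qquad N=2^I,\qquad n_i=2^{I-i}n_*,\qquad U=2 .$$
Then $\beta_i/N\le2^i/M$, so $\pi_i=2^{i+1}/M$ is admissible in Lemma 3.3(c). For $\theta=1$ this gives $\mathbf E[\ell_+]\le90\ell/M$.

For (ii), take
$$I\ge7,\qquad N=64I,\qquad n_i=\lceil1280^2\kappa^2/\beta_*\rceil,\qquad U=M .$$
For $\theta=1$, Lemma 3.3(d) gives $\mathbf E[\ell_+]\le27\ell/M$.

Define $p$ by $U^p=M$, so that $p=2I$ in (i) and $p=1$ in (ii). In both cases
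$$\mathbf P(\mathcal E)\le(I+1)2^{-8N}\le M^{-2p-6}.$$

*Contraction.* We use a potential that penalizes an invalid estimate:
$$V=\begin{cases}\ell,&\theta=1,\\ MU\ell\,\theta^{p+1}=MU\,d(z)\,\theta^p,&\theta>1.\end{cases}$$
Let $\theta_+$ and $V_+$ be the corresponding values at $(z_+,\ell_+)$. We claim that
$$\mathbf E[V_+]\le100\,V/M.\tag{7}$$

By (6), we always have $\theta_+\le M\theta$ and $V_+\le UM^{p+1}\theta^pH$. Lemma 3.3(a) and $U\le M$ give
$$\mathbf E[V_+;\mathcal E]\le9\ell\theta^{p+1}/M\le9V/M .$$

If $\theta=1$, then $V_+=\ell_+$ outside $\mathcal E$, which contributes at most $90V/M$.

If $\theta>1$, there are two possibilities outside $\mathcal E$. Either $\theta_+=1$, and then $V_+\le UH$. Or $\ell_+<d(z_+)$, and then Lemma 3.3(b) and (6) give $\ell_+=U\Lambda_0$ and $\theta_+\le\theta/U$. In both cases $V_+\le U\theta^pH$, whose expectation is at most $9V/M$. This proves (7).

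*Conclusion for (ii).* Initially $V=R$, and always $d(z)\le V$. After $r$ stages,
$$\mathbf E[d(z_r)]\le R(100/M)^r\le R\,2^{-Ir}.$$
The run uses $O(rI^2\kappa^2)$ samples. The largest $I$ within the budget is at least $c\sqrt{T/(r\kappa^2)}$, which proves (ii).

*Conclusion for (i).* Run $r-1$ stages, reaching $(z,\ell)$. In the last stage let $K=Mn_*$, make $2K$ iterations with stepsize $\gamma=\ell/(\mu K)$, and return the average $\hat x$ from (2). Lemma 1.5(b), with $s_t=(d(z)-t\gamma\mu)_+$, gives
$$\mathbf E[d(x_K)^2]\le2(\theta-1)^2\ell^2+2K\gamma^2\mathcal B^2 .$$
By (2), conditionally on $(z,\ell)$,
$$\mathbf E[F(\hat x)]-F^*\le\mu\ell(\theta-1)^2+\frac{3\mu\ell\kappa^2}{2K}\le\frac{\mu V}{M}.$$
Together with (7), the expected gap is at most $\mu R(100/M)^r$. Each stage uses at most $2Mn_*$ samples. Taking for $M$ the largest power of $4$ with $2rMn_*\le T$ proves (i). ∎

**Remark 3.5.** With $r$ a small multiple of $T/\kappa^2$, part (i) gives the rate $\exp(-cT/\kappa^2)$, which is optimal by (4). Theorem 2.2 shows that order $T/\kappa^2$ schedules are necessary for this rate, even with bounded gradients. By Markov's inequality, a gap of $\epsilon$ is reached with probability $1-\delta$ from
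$$O\big(\kappa^2(\log(\mu R/\epsilon)+\log(1/\delta))\big)$$
samples. The bounds of [4, 15] contain the product of these logarithms.

### 3.3 Convergence rates under $\nu$ functional growth

Here $r,\nu,\mu,R,\mathcal B$ are fixed and $T\to\infty$. Implied constants may depend on the fixed quantities, and $\tilde O$ also hides powers of $\log T$.

**Theorem 3.6** (Rates under $\nu$ functional growth). *Let Assumptions 1.2 and 1.3 hold with $\nu\in(1,2)$. Both SPG and SPP can be run with $r$ schedules and $T$ samples so that*
$$\mathbf E[F(z_r)]-F^*=\tilde O\big(T^{-\min\{r,\ \nu/(2\nu-2)\}}\big).$$
*If $\mathcal B\ge2\mu R^{\nu-1}$, no method with $r$ schedules has a better worst-case exponent.*

*Proof.* The lower bound of order $T^{-r}$ is Theorem 2.1 with sharpness constant $\mu R^{\nu-1}$. For the other one, take $\eta=T^{-1/2}$ and $\mu(2s)^{\nu-1}=\mathcal B\eta$ in Remark 2.3. The objective has slope $\mathcal B\eta$ on $[-s,s]$ and slope $\mathcal B\ge\nu\mu R^{\nu-1}$ outside, so Assumption 1.3 holds. Then (4) is of order $T^{-\nu/(2\nu-2)}$.

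*Parameters.* Let $\alpha=2\nu-2$. Let $Q$ be the finite set of positive numbers of the form $1-k\alpha$ or $2-\nu-k\alpha$, with $k\ge0$ an integer. Take
$$U=2,\qquad N=I+1=\lceil A\log T\rceil,\qquad n_i=n=\lfloor T/(rN^2)\rfloor .$$
Here $A$ is so large that $M^{-q}\le1/T$ for all $q\in Q$, and $2^{-4N}\le T^{-r}$. Define $\rho$ by $n\mu^2(4\rho/N)^\alpha=1280^2\mathcal B^2$, and put $\tau=\rho^\alpha$. Then $\tau=\tilde O(1/T)$ and $1/T=O(\tau)$. For large $T$ we have $\rho\le R$ and
$$\beta_i=\max\big\{(\rho/\ell_i)^\alpha,\ (4\rho/(NR))^\alpha\big\}\le1 .$$

*The first $r-1$ stages.* Iterate Algorithm 3.1 from $(z_0,R)$. The estimates $\ell^{(j)}$ that it returns are all at least $\rho$. Since $\alpha<2$, the numbers $\beta_i\ell_i^2$ are nonincreasing in $i$, so $v_i\le\beta_i\ell_i^2$. Also $\beta_{i+1}\le16\beta_i$. Lemma 3.3(c) therefore applies with $\pi_i=\beta_i$. For $\theta=1$ and $q\in Q$ it gives
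$$\mathbf E[\ell_+^q]=\tilde O\big(\rho^q+\tau\ell^q+\mathbf 1_{q>\alpha}\,\tau\ell^{q-\alpha}\big).$$
Let $\mathcal V_j$ be the event that $\mathcal E$ occurs in none of the first $j$ stages. On this event $d(z_j)\le\ell^{(j)}$. Induction on $j$, using $\tau\rho^{q-\alpha}=\rho^q$, yields
$$\mathbf E[(\ell^{(j)})^q;\mathcal V_j]=\tilde O(\rho^q+\tau^j)\qquad\text{for all }q\in Q.\tag{8}$$

*The last stage.* From $(z,\ell)$, let $K=\lfloor T/(2r)\rfloor$. Make $2K$ iterations with stepsize $\gamma=2I\ell/(K\sigma(\ell))$, and return the average $\hat x$ from (2).

Suppose that $d(z)\le\ell$. Since $\sigma(s)/s$ is nonincreasing, $\gamma\sigma(s/2)\ge Is/K$ for $s\le\ell$. In Lemma 1.5(b) we may thus start at $s_0=\ell$ and halve $s_t$ every $\lceil K/(2I)\rceil$ iterations. This gives $s_K^2\le\ell^2/M\le K\gamma^2\mathcal B^2$, so $\mathbf E[d(x_K)^2]\le4K\gamma^2\mathcal B^2$. By (2), the conditional expected gap is at most
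$$3\gamma\mathcal B^2=\tilde O\big(\tau(\ell^{2-\nu}+\ell)\big).$$
Using (8),
$$\mathbf E[F(\hat x)-F^*;\mathcal V_{r-1}]=\tilde O(\rho^\nu+\tau^r),$$
which is the claimed rate.

*The exceptional event.* By (6) and Lemma 3.3(a), each of the first $r-1$ stages multiplies the expectation of $\max\{d(z),\ell\}$ by at most $18$. On its event $\mathcal E$ the factor is at most $18\sqrt N\,2^{-4N}$. In the last stage, Lemma 1.4 and $\sigma(\ell)\ge\mathcal B/\sqrt K$ give
$$\mathbf E[d(\hat x)]\le d(z)+\gamma\mathcal B\sqrt{2K}\le d(z)+3I\ell .$$
Since $F-F^*\le\mathcal Bd$, the complement of $\mathcal V_{r-1}$ contributes $\tilde O(2^{-4N})=\tilde O(T^{-r})$. ∎

Hence the optimal exponent requires exactly $\lceil\nu/(2\nu-2)\rceil$ schedules. One revision is necessary and sufficient for $4/3\le\nu<2$, two for $6/5\le\nu<4/3$, and so on.

**Conclusions**: We have determined how the expected error of stochastic first order methods depends on the number of times their schedule is chosen. Under a second moment bound, each choice gains one power of $1/T$ until the statistical limit is reached. With bounded gradients on sharp problems, the logarithm of the accuracy grows like $\sqrt{rT}/\kappa$. The matching methods are plain SPG and SPP along a single trajectory. They use the constants of the two assumptions, and their numerical constants are large, so they are not proposed as tuned practical schemes.
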